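# Dimension-Free Sample Complexity of Higher-Order SVD and other Tensor Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order SVD, or multilinear principal component analysis, fits a tensor product of $z$ subspaces of dimensions $d_1,\dots,d_z$ to a training collection of tensors. Known guarantees require a number of samples that grows either with the size of the tensors or with the product of the $d_i$. We show that the sum $r=\sum_i d_i$ is what matters. On the unit ball, the uniform deviation of the empirical cost and the minimax excess risk are both of order $\min\{1,\sqrt{(r-z+1)/n}\}$, up to a factor $\sqrt{\log(1+z)}$. We also prove multiplicative guarantees. For Gaussian data with any covariance, $O(r\log(1+z)/\epsilon^2)$ samples give a $(1+\epsilon)$-optimal factorization. Every finite collection of tensors has a weighted subset of size $\tilde O(zr/\epsilon^2)$ that preserves the cost of all factorizations within $1\pm\epsilon$, an exponential improvement in $z$ over the bound inherited from matrices. Finally, we obtain dimension-free bounds for separable dictionary learning with general penalties.

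**Index Terms:** Higher-order SVD, Tucker decomposition, separable dictionaries, sample complexity, minimax rates, coresets.

## I. Introduction

Images, videos and multichannel recordings are arrays with several indices, and the dictionaries used to represent them often respect this structure. A signal $x\in\mathbb R^{m_1}\otimes\dots\otimes\mathbb R^{m_z}$ is approximated as

$$x\approx D\alpha,\qquad D=D_1\otimes\dots\otimes D_z,\qquad D_i\in\mathbb R^{m_i\times d_i}.$$

The factors are learned from training samples $X=[x_1,\dots,x_n]$ by minimizing

$$F_X(D)=\frac1n\sum_{l=1}^n f_{x_l}(D),\qquad f_x(D)=\inf_\alpha\ \tfrac12\|x-D\alpha\|^2+g(\alpha).\tag{1}$$

When $g\equiv0$ and each $D_i$ has orthonormal columns, this is multilinear PCA [2], a Tucker decomposition in which the sample index is left uncompressed. Following [1], we call it higher-order SVD (HOSVD) [3]. With unit norm atoms and a sparsity-promoting penalty $g$, it is separable dictionary learning [4].

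How many samples are needed before $F_X$ is a reliable substitute for its expectation? Gribonval, Jenatton, Bach, Kleinsteuber and Seibert [1] answered this question for many factorizations by means of covering numbers. For HOSVD their estimate is, up to logarithms, the number of parameters $\sum_i(m_id_i-d_i(d_i+1)/2)$. They suspected that it is pessimistic, because for ordinary PCA ($z=1$) the answer is $d_1$ whatever the dimension [5], [6]. They left dimension-free estimates open.

One can remove the $m_i$ by forgetting the tensor structure and applying the PCA bound. The price is the rank $\prod_i d_i$ of $D$, which is exponential in the order. The same product appears when the data are reduced to a weighted subset, or *coreset*, by projection-cost preserving sampling [7], [8]. Results designed for Kronecker structure depend on the $m_i$, both for generalization [9] and for recovery of the factors [10]. To our knowledge, no bound in the literature avoids both dependencies.

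We obtain such bounds in three settings:

- **Additive guarantees.** We determine the dimension-free sample complexity of HOSVD up to a factor $O(\log(1+z))$. The lower bound holds for every learning rule. For each fixed order, the rate is therefore exact up to constants.
- **Multiplicative guarantees.** We control the error relative to the cost, however small the cost is. In particular we construct coresets whose size is nearly linear in $\sum_i d_i$ for each fixed order.
- **General penalties.** Nearly linear dependence on $\sum_i d_i$ also holds for separable dictionaries with any of the norm-like penalties of [1].

Section II sets the notations and Section III states the results. Section IV develops the main tool, a Gaussian representation of the cost. Sections V–VII contain the proofs, and Section VIII gives worked examples.

## II. Notations

The samples $x_l$ are drawn i.i.d. from a distribution $\mathbb P$ with finite second moment. The letter $C$ denotes universal constants, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. We set

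$$r=\sum_{i=1}^z d_i,\qquad \beta=1+\sum_{i=1}^z(d_i-1).$$

The class $\mathfrak D_{\otimes\mathrm{St}}$ consists of the products $\bigotimes_iD_i$ with $D_i^\top D_i=I$, and is always used with $g\equiv0$. The class $\mathfrak D_{\rm sep}$ consists of the products whose factors have unit norm columns. The uniform deviation is

$$\Delta_n(\mathfrak D)=\sup_{D\in\mathfrak D}|F_X(D)-\mathbb E f_x(D)|.$$

For HOSVD it is convenient to enlarge the class. Let $\mathfrak A$ be the set of tuples $A=(A_1,\dots,A_z)$ with $0\preceq A_i\preceq I$ and $\operatorname{rank}A_i\le d_i$. Put

$$\Pi_A=\bigotimes_iA_i,\quad \ell_A(x)=\langle x,(I-\Pi_A)x\rangle,\quad L(A)=\mathbb E\,\ell_A(x),\quad \hat L(A)=\frac1n\sum_l\ell_A(x_l).$$

If $A_i=D_iD_i^\top$ with $D\in\mathfrak D_{\otimes\mathrm{St}}$, then $\ell_A(x)=2f_x(D)$. The function $\sqrt{\ell_A}$ is a seminorm bounded by $\|\cdot\|$.

We write $N^{(i)}$ for a matrix $N$ acting on mode $i$ only. Let $\rho_i(x)$ be the Gram matrix of the rows of the mode-$i$ unfolding of $x$, so that $\langle x,N^{(i)}x\rangle=\operatorname{tr}(N\rho_i(x))$. The operators $A_i^{(i)}$ commute, and diagonalizing them simultaneously gives

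$$\max_i\operatorname{tr}((I-A_i)\rho_i(x))\le\ell_A(x)\le\sum_i\operatorname{tr}((I-A_i)\rho_i(x)).\tag{2}$$

Finally, $\Gamma_i=\mathbb E\rho_i(x)$, and $s_i$ is the sum of all but the $d_i$ largest eigenvalues of $\Gamma_i$.

## III. Main Results & Outline of the Approach

### A. The minimax rate

**Theorem 1.** *(a) For all dimensions, ranks and distributions,*

$$\mathbb E\,\Delta_n(\mathfrak D_{\otimes\mathrm{St}})\le 11\,(\mathbb E\|x\|^4)^{1/2}\sqrt{\frac{\beta\log(1+z)}{n}}.$$

*(b) Assume $m_i\ge2d_i$ for all $i$. For every learning rule $\hat D$ with values in $\mathfrak D_{\otimes\mathrm{St}}$, there is a distribution on the unit sphere such that*

$$\mathbb E_X\mathbb E_xf_x(\hat D)-\min_{D\in\mathfrak D_{\otimes\mathrm{St}}}\mathbb E_xf_x(D)\ \ge\ \frac1{50}\min\Big\{1,\sqrt{\beta/n}\Big\}.$$

An empirical minimizer has excess risk at most $2\Delta_n$, so the two parts determine both the uniform deviation and the minimax excess risk. On the unit ball, McDiarmid's inequality shows that $\Delta_n\le\mathbb E\Delta_n+\sqrt{u/(8n)}$ except with probability $e^{-u}$.

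### B. Multiplicative guarantees

HOSVD is most useful when the optimal cost is far below the energy of the signal. The next two results remain informative in that regime. Neither involves a spectral gap or a condition number.

**Theorem 2.** *Assume $\mathbb E\langle x,v\rangle^4\le\Lambda(\mathbb E\langle x,v\rangle^2)^2$ for all $v$. If $0<\epsilon\le1$ and $n\ge C\Lambda\, r\log(1+z)/\epsilon^2$, then with probability at least $9/10$ a minimizer $\hat D$ of $F_X$ over $\mathfrak D_{\otimes\mathrm{St}}$ satisfies*

$$\mathbb E_xf_x(\hat D)\le(1+\epsilon)\min_{D\in\mathfrak D_{\otimes\mathrm{St}}}\mathbb E_xf_x(D).$$

For a two-sided guarantee valid for all dictionaries, define the *leverage*

$$\tau(x)=\frac1{2z}\sum_{i=1}^z\operatorname{tr}\big((d_i\Gamma_i+s_iI)^{+}\rho_i(x)\big),$$

where $+$ denotes the pseudo-inverse. It averages over the modes the normalized ridge leverage scores of [8]. In $\operatorname{tr}((d_i\Gamma_i+s_iI)^+\Gamma_i)$, the $d_i$ leading eigenvalues contribute at most $1$ in total, and so do the others. Hence $\mathbb E\tau\le1$.

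**Theorem 3.** *Assume $\tau(x)\le M$ almost surely, with $M\ge1$. If $0<\epsilon\le1$ and*

$$n\ge C\,\frac{Mzr}{\epsilon^2}\log^3\frac{2Mr}{\epsilon},$$

*then with probability at least $9/10$,*

$$|F_X(D)-\mathbb Ef_x(D)|\le\epsilon\,\mathbb Ef_x(D)\qquad\text{for all }D\in\mathfrak D_{\otimes\mathrm{St}}.$$

Importance sampling removes the assumption on $\tau$.

**Corollary 1 (Coresets).** *For any tensors $y_1,\dots,y_N$ and $0<\epsilon\le1$, there are weights $\omega_j\ge0$, at most $Czr\epsilon^{-2}\log^3(2r/\epsilon)$ of them nonzero, such that for all $D\in\mathfrak D_{\otimes\mathrm{St}}$,*

$$(1-\epsilon)\sum_jf_{y_j}(D)\le\sum_j\omega_jf_{y_j}(D)\le(1+\epsilon)\sum_jf_{y_j}(D).$$

*Proof.* Discard zero tensors. Compute $\tau$ for the uniform distribution on the $y_j$, and let $\bar\tau\le1$ be its mean. Draw $j$ with probability $p_j=\tau(y_j)/(N\bar\tau)>0$ and set $x=y_j/\sqrt{Np_j}$. Second moments are unchanged, hence so are the expected cost and the function $\tau$. Since $\tau(x)=\bar\tau\le1$, Theorem 3 applies with $M=1$. ∎

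The sampling probabilities require only the SVDs of the $z$ unfoldings of the data.

### C. General penalties

**Theorem 4.** *Let $g$ take values in $[0,+\infty]$, with $g(0)=0$. Suppose that $g(\alpha)\le1/2$ implies $\|\alpha\|_1\le G$, where $G\ge1$. For every distribution on the unit ball,*

$$\mathbb E\,\Delta_n(\mathfrak D_{\rm sep})\le CG^2z\log^2(2nr)\sqrt{r/n}.$$

This covers all penalties satisfying assumptions A1–A4 of [1], with $G=\max\{1,\bar g(1/2)\}$ in the notation used there.

### D. Outline

A cover of the dictionaries necessarily depends on the $m_i$. We use instead the PAC-Bayesian method, as developed for empirical processes in [11]–[14]. One writes the cost as the mean of a random variable whose law depends on the dictionary, and pays the relative entropy between that law and a fixed one.

For multilinear processes, the established choice is to add Gaussian noise to each factor [13], [14]. Applied to the $A_i$, it would give Theorem 1(a) with $z$ in place of $\log(1+z)$. Its noise does not shrink with the cost, however.

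Our main new step is to encode $A_i$ in the *covariance* of a Gaussian vector, taken close to $I-A_i$. The relative entropy then counts only the $d_i$ missing directions. The resulting estimator of $\ell_A(x)$ has a standard deviation of the order of $\ell_A(x)$ plus an adjustable floor, although it is a polynomial of degree $2z$. Theorems 1 and 2 use one floor. Theorem 3 uses a geometric sequence of floors and chooses among them for each sample. Theorem 4 uses additive noise.

## IV. A Gaussian Representation of the Cost

Fix $\eta>0$ and matrices $0\prec B_i\preceq I$. For $w=(w_i,w_i')_{i\le z}$ with $w_i,w_i'\in\mathbb R^{m_i}$, set

$$\Theta(w)=\bigotimes_{i=1}^z\Big(I+\eta B_i-\tfrac12\big(w_iw_i^\top+w_i'w_i'^\top\big)\Big).$$

This function does not depend on $A$. Consider two laws under which the $2z$ vectors are independent centered Gaussians:

- under $\pi$, the vectors $w_i,w_i'$ have covariance $(1+\eta)B_i$;
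- under $\mu_A$, they have covariance $\Sigma_i=I-A_i+\eta B_i$.

Define the quadratic form

$$q(x)=\Big\langle x,\Big(\bigotimes_i(I+\eta B_i)-\Pi_A\Big)x\Big\rangle\ \ge\ \ell_A(x).$$

**Lemma 1.** *For all $A\in\mathfrak A$ and all $x,y$, we have $\mathbb E_{\mu_A}\Theta=\Pi_A$ and*

$$\mathbb E_{\mu_A}\langle x,(I-\Theta)y\rangle^2\le2\,q(x)\,q(y),\tag{3}$$

$$\mathrm{KL}(\mu_A\|\pi)\le r\log\Big(1+\frac1\eta\Big)+\frac1{1+\eta}\sum_i\operatorname{tr}\big((I-A_i)(B_i^{-1}-I)\big).\tag{4}$$

*Proof.* Under $\mu_A$, the $i$-th factor of $\Theta$ equals $A_i-\Sigma_i^{1/2}E_i\Sigma_i^{1/2}$, where $E_i=\frac12(\xi_i\xi_i^\top+\xi_i'\xi_i'^\top)-I$ and $\xi_i,\xi_i'$ are standard Gaussian vectors. The $E_i$ are independent and centered, so $\mathbb E\Theta=\Pi_A$.

For any matrix $N$,

$$\mathbb E\langle E_i,N\rangle_F^2=\|(N+N^\top)/2\|_F^2\le\|N\|_F^2.$$

Thus the covariance operator of $E_i$ is at most the identity. The covariance operator of $E_S=\bigotimes_{i\in S}E_i$ is the tensor product of these, so it is also at most the identity, for every nonempty set $S$ of modes.

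Let $R_S$ be the tensor product with factor $\Sigma_i$ for $i\in S$ and $A_i$ for $i\notin S$. Let $U_S,V_S$ be the unfoldings of $R_S^{1/2}x$ and $R_S^{1/2}y$ with rows indexed by the modes in $S$. Expanding $\Theta$ gives

$$\langle x,(\Theta-\Pi_A)y\rangle=\sum_{S\ne\emptyset}(-1)^{|S|}\langle E_S,U_SV_S^\top\rangle_F.$$

Distinct terms are uncorrelated, because some $E_i$ occurs in exactly one of them. The variance of the sum is therefore at most

$$\sum_{S\ne\emptyset}\|U_SV_S^\top\|_F^2\le\sum_{S\neq\emptyset}\langle x,R_Sx\rangle\langle y,R_Sy\rangle\le q(x)q(y).$$

The last step uses $R_S\succeq0$ and the identity

$$\sum_{S\ne\emptyset}R_S=\bigotimes_i(A_i+\Sigma_i)-\Pi_A=\bigotimes_i(I+\eta B_i)-\Pi_A.$$

The squared mean $\langle x,(I-\Pi_A)y\rangle^2$ is at most $\ell_A(x)\ell_A(y)\le q(x)q(y)$. This proves (3).

For (4), put $W_i=B_i^{-1/2}(I-A_i)B_i^{-1/2}$ and $T_i=(W_i+\eta I)/(1+\eta)$. The pair $w_i,w_i'$ contributes $\operatorname{tr}T_i-m_i-\log\det T_i$ to the relative entropy. First,

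$$\operatorname{tr}T_i-m_i=\frac{\operatorname{tr}((I-A_i)(B_i^{-1}-I))-\operatorname{tr}A_i}{1+\eta}.$$

Second, $W_i$ has the same spectrum as $(I-A_i)^{1/2}B_i^{-1}(I-A_i)^{1/2}\succeq I-A_i$. So at most $d_i$ eigenvalues of $T_i$ are below $1$, and all are at least $\eta/(1+\eta)$. Hence $-\log\det T_i\le d_i\log(1+1/\eta)$. ∎

We combine this with the Donsker–Varadhan inequality

$$\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^\Phi\tag{5}$$

in the following standard form. Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**Lemma 2.** *Fix a probability measure $\pi$ and functions $\phi_1,\dots,\phi_n$. Let $\mathfrak M$ be a family of probability measures with $\mathrm{KL}(\mu\|\pi)\le\kappa$ and $\sum_l\mathbb E_\mu\phi_l^2\le v$. Put $\Xi=\sup_{\mu\in\mathfrak M}|\sum_l\sigma_l\mathbb E_\mu\phi_l|$. If $\Xi_1,\dots,\Xi_N$ are variables of this type with the same $\kappa$ and $v$, then*

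$$\mathbb E\max_j\Xi_j\le\sqrt{2v(\kappa+\log 2N)}.$$

*Proof.* For $\lambda>0$ let $Z_\pm=\mathbb E_\pi\exp(\pm\lambda\sum_l\sigma_l\phi_l-\frac{\lambda^2}2\sum_l\phi_l^2)$. Since $\cosh a\le e^{a^2/2}$, we have $\mathbb E Z_\pm\le1$. By (5), $e^{\lambda\Xi}\le e^{\kappa+\lambda^2v/2}(Z_++Z_-)$. Jensen's inequality gives $\lambda\,\mathbb E\max_j\Xi_j\le\kappa+\log2N+\lambda^2v/2$. Optimize over $\lambda$. ∎

## V. Sample Complexity (Proof of Theorem 1)

### A. Upper bound

Take $B_i=I$ and $\eta=1/z$. Then $q(x)\le e\|x\|^2$, and (4) is at most $\kappa=r\log(1+z)$, which is at least $\log2$. Apply Lemma 2 to $\phi_l=\langle x_l,(I-\Theta)x_l\rangle$, with $v=2e^2\sum_l\|x_l\|^4$. This gives

$$\mathbb E_\sigma\sup_{A\in\mathfrak A}\Big|\sum_l\sigma_l\ell_A(x_l)\Big|\le2\sqrt2\,e\,\Big(r\log(1+z)\sum_l\|x_l\|^4\Big)^{1/2}.$$

Symmetrization costs a factor $2$, which is cancelled by $f_x(D)=\ell_A(x)/2$. By Jensen's inequality,

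$$\mathbb E\Delta_n\le2\sqrt2\,e\,\big(r\log(1+z)\,\mathbb E\|x\|^4/n\big)^{1/2}.$$

To replace $r$ by $2\beta$, first merge all modes with $d_i=1$ into a single mode of rank one. This only enlarges the class and does not increase $z$. The new sum of ranks is at most $2\beta$. Since $4e<11$, part (a) follows. ∎

### B. Lower bound

We use Assouad's method. Suppose first that $N=\beta-1\ge1$. In each mode fix a basis vector $e_0$ and $d_i-1$ disjoint pairs of other basis vectors, giving $N$ pairs in all. Let $y_0=e_0\otimes\dots\otimes e_0$. For the $j$-th pair, obtain $y_j^+$ and $y_j^-$ from $y_0$ by substituting its two vectors for $e_0$ in the corresponding mode. For $\theta\in\{\pm1\}^N$ and $0<\gamma\le1/2$, define

$$\mathbb P_\theta(y_0)=\frac12,\qquad \mathbb P_\theta(y_j^\pm)=\frac{1\pm\gamma\theta_j}{4N}.$$

Consider any dictionary, with projectors $A_i$. Put $a_i=\langle e_0,A_ie_0\rangle$, $a=\prod_ia_i$, and $b_j^\pm=\langle y_j^\pm,\Pi_Ay_j^\pm\rangle\in[0,1]$. Since $\operatorname{tr}A_i=d_i$,

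$$\sum_j(b_j^++b_j^-)\le\sum_i(d_i-a_i)\prod_{i'\ne i}a_{i'}\le N+\sum_i(1-a_i)\prod_{i'\ne i}a_{i'}\le N+1-a.$$

With $u_j=b_j^+-b_j^-\in[-1,1]$, the captured energy therefore satisfies

$$1-L(A)\le\frac a2+\frac{N+1-a}{4N}+\frac\gamma{4N}\sum_j\theta_ju_j\le\frac34+\frac\gamma{4N}\sum_j\theta_ju_j.$$

Choosing $e_0$ and the more likely vector of each pair captures $(3+\gamma)/4$. So the excess risk is at least $\frac\gamma{8N}\sum_j(1-\theta_ju_j)$.

If $\theta,\theta'$ differ in one coordinate, then

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac{\gamma}{2N}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}N.$$

Take $\gamma=\frac12\min\{1,\sqrt{N/n}\}$. By Pinsker's inequality, the two laws of the training set are at total variation distance at most $1/2$. For uniform $\theta$ and any learning rule, it follows that $\mathbb E\,\theta_ju_j\le1/2$. The average excess risk is thus at least $\gamma/16$, which suffices because $N\ge\beta/2$.

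If all $d_i=1$, put masses $(1\pm\gamma\theta)/2$ on two orthonormal product tensors, with $\gamma=(8n)^{-1/2}$. Now $\Pi_A$ has rank one, so $b^++b^-\le1$ and the excess risk is at least $\gamma(1-\theta u)/4$. The relative entropy per sample is at most $4\gamma^2$. The same argument gives the lower bound $\gamma/8$. ∎

## VI. Multiplicative Bounds (Proofs of Theorems 2 and 3)

### A. Adapting the noise to the data

Fix a level $t>0$ such that $\mathfrak A_t=\{A\in\mathfrak A:L(A)\le t\}$ is nonempty. We use Lemma 1 with

$$B_i=(I+d_i\Gamma_i/t)^{-1},\qquad\text{and put}\qquad H=\sum_iB_i^{(i)}\preceq zI.$$

**Lemma 3.** *For $A\in\mathfrak A_t$ and $\eta>0$:*

1. $\mathrm{KL}(\mu_A\|\pi)\le r\log(1+1/\eta)+r/(1+\eta)\le2r/\eta$.
2. *Almost surely, $\langle x,Hx\rangle\le2zt\,\tau(x)$ and $\ell_A(x)\le2r\langle x,Hx\rangle$.*
3. *If $y$ lies in the span of the eigenvectors of $H$ with eigenvalue at most $1/\eta$, then $q(y)\le\ell_A(y)+2\eta\langle y,Hy\rangle$.*

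*Proof.* By Ky Fan's inequality and (2),

$$s_i\le\operatorname{tr}((I-A_i)\Gamma_i)\le L(A)\le t.\tag{6}$$

Thus $\operatorname{tr}((I-A_i)(B_i^{-1}-I))\le d_i$, and (4) gives the first claim.

On the range of $\Gamma_i$, which almost surely contains that of $\rho_i(x)$, (6) gives $B_i\preceq t(d_i\Gamma_i+s_iI)^+$. This bounds $\langle x,Hx\rangle$. The matrix $(I-A_i)^{1/2}B_i^{-1}(I-A_i)^{1/2}$ has operator norm at most $1+d_i\le2r$. So $I-A_i\preceq2rB_i$, and (2) completes the second claim.

The third follows from $\bigotimes_i(I+\eta B_i)\preceq e^{\eta H}$ and $e^a\le1+2a$ on $[0,1]$. ∎

### B. A one-sided bound under fourth moments

The next proof uses a logarithmic influence function in the manner of [11].

**Lemma 4.** *Under the moment assumption of Theorem 2, for each $u>0$, except with probability $e^{-u}$,*

$$\hat L(A)\ge L(A)-Ct\sqrt{\Lambda\,(r\log(1+z)+u)/n}\qquad\text{for all }A\in\mathfrak A_t.$$

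*Proof.* Take $\eta=1/z$. Put $Y=\langle x,(I-\Theta)x\rangle$ and $h(x)=\frac2z\langle x,Hx\rangle$. By Lemmas 1 and 3, $\mathbb E_{\mu_A}Y^2\le2(\ell_A+h)^2$ and $\mathbb E h\le4t$. For $\lambda>0$ and $c=10^4$, define

$$\psi(x,w)=\log\big(1-\lambda Y+c\lambda^2(Y^2+h^2)\big).$$

We claim that for every $x$,

$$\mathbb E_{\mu_A}\psi\ge-\lambda\ell_A(x).\tag{7}$$

Write $y=\lambda Y$, $a=\mathbb E y=\lambda\ell_A(x)$, $b=\lambda h(x)$ and $\omega=\max\{a,b\}$. Then $\mathbb Ey^2\le8\omega^2$.

We always have $\psi\ge\log(1-\frac1{4c}+cb^2)$, which proves (7) when $\omega\ge1/c$. Suppose $\omega<1/c$. The elementary bounds $e^{-y-y^2}\le1-y+y^2\le3\max\{1,y^2\}$ give

$$\psi\ge-y-y^2+\log\Big(1+\tfrac{c-1}3\min\{1,y^2+b^2\}\Big).$$

The event $y^2+b^2\ge\omega^2/4$ has probability at least $1/32$. This is trivial if $b\ge a$, and follows from the Paley–Zygmund inequality otherwise. On that event the logarithm is at least $(c-1)\omega^2/24$. Hence $\mathbb E\psi\ge-a-8\omega^2+(c-1)\omega^2/768\ge-a$, proving (7).

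For each fixed $w$, we have $\log\mathbb E_xe^\psi\le-\lambda\mathbb E_xY+c\lambda^2\mathbb E_x(Y^2+h^2)$. By (5), Markov's inequality and (7), except with probability $e^{-u}$, all $A\in\mathfrak A_t$ satisfy

$$-n\lambda\hat L(A)\le\sum_l\mathbb E_{\mu_A}\psi(x_l,w)\le-n\lambda L(A)+cn\lambda^2\,\mathbb E_x\mathbb E_{\mu_A}(Y^2+h^2)+\mathrm{KL}(\mu_A\|\pi)+u.$$

By Minkowski's inequality, the moment assumption implies $\mathbb EQ^2\le\Lambda(\mathbb EQ)^2$ for every nonnegative quadratic form $Q(x)$. So the double expectation is at most $66\Lambda t^2$. Also $\mathrm{KL}(\mu_A\|\pi)\le2r\log(1+z)$. Optimize over $\lambda$. ∎

*Proof of Theorem 2.* We may assume $\epsilon\le1/2$. Let $A^\star$ and $\hat A$ be the population and empirical minimizers, and suppose $L^\star=L(A^\star)>0$. Let $\mathfrak A'$ be the class with ranks $\min\{2d_i,m_i\}$.

Apply Lemma 4 to $\mathfrak A'$ at the levels $t=2^jL^\star\le16zL^\star$, $j\ge0$, with a union bound. Apply Chebyshev's inequality to $\hat L(A^\star)$. With probability at least $9/10$, we get $\hat L(A^\star)\le(1+\epsilon)L^\star$ and

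$$\hat L(A)\ge(1-\epsilon)L(A)\quad\text{whenever }A\in\mathfrak A'\text{ and }L^\star\le L(A)\le8zL^\star.\tag{8}$$

If $L(\hat A)>8zL^\star$, the segment from $A^\star$ to $\hat A$ contains some $A\in\mathfrak A'$ with $L(A)=8zL^\star$. The upper bound in (2) is affine in $A$ and is at most $z$ times the loss. Hence $\hat L(A)\le z\hat L(A^\star)\le2zL^\star$, contradicting (8).

So (8) applies to $\hat A$, and $(1-\epsilon)L(\hat A)\le(1+\epsilon)L^\star$. Rescaling $\epsilon$ concludes. If $L^\star=0$, the same argument with any $t_0>0$ in its place gives $L(\hat A)\le8zt_0$ with probability at least $9/10$. Let $t_0\to0$. ∎

### C. A two-sided bound

A large $\eta$ costs little relative entropy, but it adds noise that only samples with a large loss can tolerate. We therefore estimate the size of each loss and use a matching value of $\eta$. Splitting by size and closing with a self-bounding inequality are classical in sampling arguments [15], [16]. For another combination of PAC-Bayesian bounds with chaining, see [17].

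**Lemma 5.** *Assume $\tau\le M$ almost surely, with $M\ge1$. Let $T$ be a finite nonempty set of levels with $\mathfrak A_t\ne\emptyset$, and put*

$$Z=\max_{t\in T}\sup_{A\in\mathfrak A_t}\frac{|\hat L(A)-L(A)|}t,\qquad a=C\log(2Mr)\sqrt{\frac{Mzr\log(2Mr|T|)}n}.$$

*If $a\le1$, then $\mathbb EZ\le2a$.*

*Proof.* Let $K$ be the smallest integer with $2^K\ge4Mzr$. Fix $t\in T$ and $A\in\mathfrak A_t$. For $0\le k\le K$ put

$$\eta_k=\frac{2^k}{2Mz},\qquad\nu_k=2^kt.$$

A subscript $k$ on $\Theta$, $q$, $\mu_A$ or $\pi$ means that $\eta=\eta_k$. Fix $x$ and write $\ell=\ell_A(x)$. By Lemma 3, almost surely $\eta_k\langle x,Hx\rangle\le\nu_k$ and $\ell\le\nu_K$.

*Step 1: truncation.* Let $x^k$ be the projection of $x$ onto the eigenvectors of $H$ with eigenvalue at most $1/\eta_k$. It does not depend on $A$. We have $x^0=x$, $\|x-x^k\|^2\le\nu_k$ and $\|x^k-x^{k+1}\|^2\le2\nu_k$. With $\ell_k=\ell_A(x^k)$, it follows that $|\sqrt{\ell_k}-\sqrt\ell|\le\sqrt{\nu_k}$. Lemma 3 then gives

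$$\begin{aligned}q_k(x^k)&\le\ell_k+2\nu_k\le2\ell+4\nu_k,\\ q_k(x^k-x^{k+1})&\le3\|x^k-x^{k+1}\|^2\le6\nu_k,\\ q_k(x^k+x^{k+1})&\le8q_k(x^k)+2q_k(x^k-x^{k+1})\le16\ell+44\nu_k.\end{aligned}\tag{9}$$

*Step 2: testing the size of the loss.* For $w\sim\mu_{A,k}$, the variable $Y_k=\langle x^k,(I-\Theta_k)x^k\rangle$ has mean $\ell_k$. We use (3) and (9) in two cases.

- If $\ell\le\nu_k$, then $\mathbb EY_k^2\le72\nu_k^2$, so $\Pr(Y_k\ge96\nu_k)\le1/128$.
- If $\ell\ge225\nu_k$, then $\ell_k\ge196\nu_k$ and $\mathbb EY_k^2\le4\ell_k^2$. By Paley–Zygmund, $\Pr(Y_k\ge96\nu_k)\ge1/16$.

For each $1\le k\le K$, draw $J$ independent copies of $w\sim\mu_{A,k}$. The same draws serve for every $x$. Call test $k$ *positive* at $x$ if $Y_k\ge96\nu_k$ for at least $J/32$ of them. By Hoeffding's inequality, we can choose $J\le CK$ so that, except with probability $4^{-K}$, the test is negative in the first case and positive in the second.

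Let $k_*$ be the largest index of a positive test, or $0$ if there is none. We claim that

$$\Pr(k_*\ge k)\,\nu_k^2\le\nu_k(\ell+t),\qquad\Pr(k_*=k)\,\ell^2\le450\,\nu_k\ell.\tag{10}$$

The first bound is clear if $k=0$ or $\ell\ge\nu_k$. Otherwise $\ell\le\nu_j$ for all $j\ge k$, so the probability is at most $K4^{-K}\le2^{-K}\le t/\nu_k$.

The second is clear if $\ell\le450\nu_k$. Otherwise $k<K$ and $\ell\ge225\nu_{k+1}$. The event $k_*=k$ requires test $k+1$ to be negative, which has probability at most $4^{-K}\le t/\ell\le\nu_k/\ell$.

*Step 3: an unbiased decomposition.* For each $0\le k\le K$, evaluate $\Theta_k$ at one further independent draw from $\mu_{A,k}$, and set

$$\phi_k(x)=\mathbf 1_{k_*=k}\,\langle x^k,(I-\Theta_k)x^k\rangle+\mathbf 1_{k_*>k}\,\langle x^k-x^{k+1},(I-\Theta_k)(x^k+x^{k+1})\rangle.$$

The second term is absent for $k=K$. As a function of $x$ and the draws, $\phi_k$ does not depend on $A$. Write $\mathbb E_A$ for the expectation over the draws. Conditioning on the tests gives

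$$\sum_k\mathbb E_A\phi_k(x)=\mathbb E_A\Big[\ell_{k_*}+\sum_{k<k_*}(\ell_k-\ell_{k+1})\Big]=\ell_A(x).\tag{11}$$

By (3), (9) and (10),

$$\mathbb E_A\phi_k(x)^2\le C\big[\nu_k\ell+\Pr(k_*=k)\ell^2+\Pr(k_*\ge k)\nu_k^2\big]\le C\nu_k(\ell_A(x)+t).\tag{12}$$

Moreover, $\phi_k$ uses only draws with index $j\ge k$. By Lemma 3, their joint law has relative entropy at most

$$(J+1)\sum_{j\ge k}\frac{2r}{\eta_j}\le CKMzr\,2^{-k}=:\kappa_k$$

with respect to the corresponding product of the $\pi_j$.

*Step 4: conclusion.* Condition on the sample. By (12), for all $t\in T$ and $A\in\mathfrak A_t$,

$$\sum_l\mathbb E_A(\phi_k(x_l)/t)^2\le C2^kn(Z+2).$$

For each $k$, apply Lemma 2 with one variable for each $t\in T$. Summing over $k$ and using (11),

$$\mathbb E_\sigma\max_{t\in T}\sup_{A\in\mathfrak A_t}\frac1t\Big|\sum_l\sigma_l\ell_A(x_l)\Big|\le C\sum_{k=0}^K\sqrt{2^kn(Z+2)(\kappa_k+\log2|T|)}.$$

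Since $2^k\le8Mzr$, we have $2^k(\kappa_k+\log2|T|)\le CMzr(K+\log2|T|)$. Also $K\le C\log(2Mr)$, as $z\le r$. Symmetrization and Jensen's inequality give $\mathbb EZ\le a\sqrt{\mathbb EZ+2}$. The variable $Z$ is bounded, so $a\le1$ implies $\mathbb EZ\le2a$. ∎

The cost is not homogeneous in $A$, and its values may span an unbounded number of scales. The next lemma, proved in the Appendix, shows that few of them need to be examined.

**Lemma 6.** *For every $\epsilon>0$ below a universal constant, there is a set $T$ of at most $Cr\log(2r/\epsilon)$ levels, independent of the sample, with the following property. Almost surely, $Z\le\epsilon$ implies $|\hat L(A)-L(A)|\le C\epsilon L(A)$ for all $A\in\mathfrak A$.*

*Proof of Theorem 3.* Take this $T$ in Lemma 5. The assumption on $n$ gives $\mathbb EZ\le\epsilon/10$. Apply Markov's inequality and Lemma 6, then rescale $\epsilon$. ∎

## VII. Separable Dictionaries (Proof of Theorem 4)

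Fix a sample in the unit ball. Since $\alpha=0$ has cost at most $1/2$, the infimum in (1) can be restricted to $\|\alpha\|_1\le G$. Expanding the square gives

$$|f_{x_l}(D)-f_{x_l}(D')|\le G\|D^\top X-D'^\top X\|_{\max}+\tfrac12G^2\|D^\top D-D'^\top D'\|_{\max},\tag{13}$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. We cover both arrays at accuracy $\delta\in[1/n,1]$.

*Correlations.* Add independent Gaussian noise of variance $1/z$ to every entry of every $D_i$. The resulting law has relative entropy $zr/2$ with respect to pure noise. For an atom $\bigotimes_iu_i$, the inner product of $x_l$ with the noisy atom is unbiased, and its second moment is

$$\Big\langle x_l,\bigotimes_i(u_iu_i^\top+I/z)\,x_l\Big\rangle\le e.$$

The array $D^\top X$ has at most $nr^z$ entries. From $Cz\delta^{-2}\log(2nr)$ independent noisy copies, the median of means recovers all of them within $\delta/2$, with probability at least $1/2$. This identifies $D$ in any family whose arrays are pairwise more than $\delta$ apart. By Fano's inequality, such a family has log-cardinality at most $Cz^2r\delta^{-2}\log(2nr)$. A maximal one is a $\delta$-cover.

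*Gram matrices.* Since $D^\top D=\bigotimes_iD_i^\top D_i$, it suffices to know the entries of each $D_i^\top D_i$ within $\delta/z$. By the Johnson–Lindenstrauss lemma, these are approximated within $\delta/(2z)$ by the inner products of $d_i$ vectors of norm at most $2$ in dimension $C(z/\delta)^2\log(2d_i)$. Rounding these vectors to a net gives a cover of log-cardinality $Cz^2r\delta^{-2}\log(2r)\log(2z/\delta)$.

By (13), the vectors $(f_{x_l}(D))_{l\le n}$ have a cover of radius $CG^2\delta$ in the maximum norm, with log-cardinality $Cz^2r\delta^{-2}\log^2(2nr)$. Symmetrization and Dudley's entropy integral, truncated at $\delta=1/n$, give the theorem. ∎

## VIII. Worked Examples

Table I compares the estimates when all $m_i=m$ and all $d_i=d\ge2$, with $m\ge2d$.

**Table I.** Number of samples, in units of $\epsilon^{-2}$. A star marks omitted logarithms.

| Guarantee | Earlier work | This paper | Lower bound |
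|---|---|---|---|
| HOSVD, additive error | $zmd^{\,*}$ [1], or $d^z$ [5], [6] | $zd\log(1+z)$ | $zd$ |
| HOSVD, coreset | $d^{z\,*}$ [7], [8] | $z^2d^{\,*}$ | $d$ |
| Separable dictionaries, fixed $G$ | $zmd^{\,*}$ [1] | $z^3d^{\,*}$ | not studied |

**Example 1 (Sub-Gaussian training data).** The unbounded distributions of [1] satisfy $\mathbb P(\|x\|^2\ge bu)\le e^{-u}$ for $u\ge1$. Then $\mathbb E\|x\|^4\le3b^2$, and Theorem 1 gives $\mathbb E\Delta_n\le20b\sqrt{\beta\log(1+z)/n}$. Both the dimensions and the factor $\log n$ of [1] disappear.

**Example 2 (Gaussian data and sketching).** Every Gaussian distribution satisfies the assumption of Theorem 2 with $\Lambda=3$. Its covariance need not have Kronecker structure.

In particular, given tensors $y_1,\dots,y_N$, let $x=\sum_j\xi_jy_j$ with independent standard Gaussian $\xi_j$. Then $\mathbb Ef_x(D)=\sum_jf_{y_j}(D)$. Solving the problem on $Cr\log(1+z)/\epsilon^2$ such random combinations gives, with probability $9/10$, a $(1+\epsilon)$-optimal dictionary for the whole collection. The combinations can be formed in one pass.

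**Example 3 (Sharpness of the coreset size).** Take $z=1$ and $m_1=d_1+1$, with data $e_j-e_k$ for $j<k$. The residual of a dictionary is the projection onto one direction, so a coreset is exactly a spectral sparsifier of the complete graph. For small fixed $\epsilon$ and large $d_1$, such a sparsifier has $\Omega(d_1/\epsilon^2)$ edges [18]. Tensoring the data with fixed vectors gives the lower bound $\Omega(\max_id_i/\epsilon^2)$ in every order. For fixed $z$, Corollary 1 is therefore optimal up to its logarithmic factor.

## IX. Conclusion and Discussion

The sample complexity of HOSVD is governed by the sum of the multilinear ranks. This confirms the suspicion expressed in [1] that counting parameters overestimates it, and identifies the correct rate. The same quantity controls multiplicative guarantees and the size of coresets.

Some gaps remain when the order grows. We do not know whether the factor $\log(1+z)$ in Theorem 1, or the factor $z$ in Corollary 1, is necessary. We make no claim that the dependence on $G$ and $z$ in Theorem 4 is optimal.

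Our results do not make the non-convex problem (1) easy to solve, and Theorem 2 concerns its exact minimizers. The upper bounds of Theorems 1, 3 and 4 are uniform, so they also apply to the output of practical methods such as truncated mode-wise SVD or alternating minimization.

## Appendix: Proof of Lemma 6

We may assume $\mathbb E\|x\|^2>0$. Almost surely the samples lie in the range of $\mathbb E\,xx^\top$. Then $L(A)=0$ implies $\hat L(A)=0$, simultaneously for all $A$.

For each $i$, fix orthonormal eigenvectors for the $d_i$ leading eigenvalues of $\Gamma_i$. For $b>0$, let $V_i(b)$ project onto those with eigenvalue above $b$. The tuple $V(b)\in\mathfrak A$ takes at most $r+1$ values. Let $\mathfrak B$ consist of the positive numbers among these $r$ eigenvalues, the $s_i$, and the values $L(V(b))$. Then $|\mathfrak B|\le4r$.

Put $R=2r/\epsilon^2$. Let $T$ be the set of powers of two $t$ that lie within a factor $4R$ of some element of $\mathfrak B$ and satisfy $\mathfrak A_t\ne\emptyset$. It has the required size.

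Assume $Z\le\epsilon$. Call $b>0$ *covered* if it lies within a factor $2R$ of some element of $\mathfrak B$. If $L(A)$ is covered, some $t\in T$ satisfies $L(A)\le t<2L(A)$, so

$$|\hat L(A)-L(A)|\le2\epsilon L(A).\tag{14}$$

Now suppose $b=L(A)>0$ is not covered. We compare $A$ with a rescaled tuple whose cost is covered.

Each leading eigenvalue is either above $Rb$ or below $b/R$. By (6) we have $s_i\le b$, hence $s_i<b/R$. For $V=V(b)$, (2) gives

$$L(V)\le\sum_i(d_i+1)\,b/R\le\epsilon^2b.$$

Since $L(V)$ is zero or covered, also $\hat L(V)\le2\epsilon^2b$.

As $L(V)<b\le\mathbb E\|x\|^2$, the projector $\Pi_V$ is nonzero. Let $\gamma>Rb$ be the smallest eigenvalue retained in $V$, and put

$$\theta=\frac\gamma{Rb}>1,\qquad N_i=V_i(I-A_i)V_i.$$

From $\gamma V_i\preceq\Gamma_i$ and (6) we get $\gamma\operatorname{tr}N_i\le b$. Hence $0\preceq N_i\preceq\theta N_i\preceq V_i/R$, and $A_i'=V_i-\theta N_i$ defines an element $A'\in\mathfrak A$.

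For $y=\Pi_Vx$,

$$\ell_A(y)=\Big\langle y,\Big(I-\bigotimes_i(I-N_i)\Big)y\Big\rangle,\qquad\ell_{A'}(y)=\Big\langle y,\Big(I-\bigotimes_i(I-\theta N_i)\Big)y\Big\rangle.$$

For scalars $a_i\in[0,1/R]$, the number $1-\prod_i(1-a_i)$ lies between $(1-\epsilon)\sum_ia_i$ and $\sum_ia_i$. By simultaneous diagonalization, both $\ell_A(y)$ and $\ell_{A'}(y)/\theta$ lie between $(1-\epsilon)u(x)$ and $u(x)$, where $u(x)=\sum_i\langle y,N_i^{(i)}y\rangle$.

Let $Q$ be either $\ell_A$ or $\ell_{A'}/\theta$. Since $\|x-y\|^2=\ell_V(x)$, the seminorm property gives

$$|\sqrt{Q(x)}-\sqrt{u(x)}|\le\epsilon\sqrt{u(x)}+\sqrt{\ell_V(x)}.$$

By Minkowski's inequality, with $\mathsf E$ denoting either the population mean or the empirical mean,

$$|\sqrt{\mathsf EQ}-\sqrt{\mathsf Eu}|\le\epsilon\sqrt{\mathsf Eu}+2\epsilon\sqrt b.\tag{15}$$

Apply (15) to the population mean for both choices of $Q$. It gives $\mathbb Eu=(1+O(\epsilon))b$, and then

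$$L(A')=(1+O(\epsilon))\theta b=(1+O(\epsilon))\gamma/R.$$

For small $\epsilon$ this value is covered, so (14) yields $\hat L(A')=(1+O(\epsilon))\theta b$. Applying (15) to the empirical mean for both choices of $Q$ gives $\hat L(A)=(1+O(\epsilon))b$. ∎

## References

[1] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1312.3790.

[2] H. Lu, K. N. Plataniotis, and A. N. Venetsanopoulos, "MPCA: Multilinear principal component analysis of tensor objects," *IEEE Trans. Neural Netw.*, vol. 19, 2008.

[3] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[4] S. Hawe, M. Seibert, and M. Kleinsteuber, "Separable dictionary learning," in *Proc. CVPR*, 2013.

[5] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola, "On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

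[6] G. Blanchard, O. Bousquet, and L. Zwald, "Statistical properties of kernel principal component analysis," *Mach. Learn.*, vol. 66, 2007.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," in *Proc. STOC*, 2015.

[8] M. B. Cohen, C. Musco, and C. Musco, "Input sparsity time low-rank approximation via ridge leverage score sampling," in *Proc. SODA*, 2017.

[9] M. Seibert, J. Wörmann, R. Gribonval, and M. Kleinsteuber, "Learning co-sparse analysis operators with separable structures," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[10] Z. Shakeri, W. U. Bajwa, and A. D. Sarwate, "Minimax lower bounds on dictionary learning for tensor data," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] J.-Y. Audibert and O. Catoni, "Robust linear least squares regression," *Ann. Statist.*, vol. 39, 2011.

[12] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, 2016.

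[13] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, vol. 29, 2024.

[14] I. Aden-Ali, "On the injective norm of sums of random tensors and the moments of Gaussian chaoses," arXiv:2503.10580, 2025.

[15] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[16] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, vol. 164, 1999.

[17] J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and generic chaining bounds," *J. Mach. Learn. Res.*, vol. 8, 2007.

[18] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.
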